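# Distributed Bisection Search with Arbitrarily Dependent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast $N$ agents can localize a target with noisy threshold queries when their errors are dependent. We assume only that, given the target and the past, each agent errs with probability at most a known $\epsilon<1/2$. On a complete graph, the best exponential rate of localization is within 4 nats of $L-2\epsilon\ln(1+L)$, where $L=(1-2\epsilon)(1+\frac12+\dots+\frac1N)$. We also determine this rate up to a factor $1+o(1)$ as $N\to\infty$, uniformly in $\epsilon$. Our algorithm multiplies a shared belief by one factor per agent, and a Lagrange interpolation identity normalizes the product for every pattern of responses. We give extensions to unequal agents and, for weak signals, to every connected graph. The same principle shows that the one-way public-coin communication complexity of comparing two $n$-bit numbers with error $\epsilon$ is $(1-2\epsilon)n+O(1)$.

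## 1. Introduction

We consider a network of agents searching for a point $X^*\in[0,1]$. At each iteration, every agent asks whether $X^*$ lies to the right of a point of its choice, receives a noisy answer, and talks to its neighbors. Sensors share an environment and human observers share biases, so their errors need not be independent. Individual error rates are easy to calibrate, but the joint law of $N$ errors is not. We ask how much collaboration is worth when only the individual rates are known.

The probabilistic bisection algorithm (PBA) is due to Horstein [1] and was analyzed in [2, 3]. A single agent gains $C(\epsilon)$ per query, the capacity of the binary symmetric channel. Ben-Or and Hassidim [4] treated parallel comparisons whose joint noise law is known. The multi-agent schemes of [5, 6], and the recent analysis in [7], assume conditionally independent agents.

Tsiligkaridis and Tsiligkaridis [8] combined median queries with the log-belief averaging of [9]. They proved that the log-belief at the target grows at rate at least $\sum_i v_iC(\epsilon_i)$, where $v$ is the stationary distribution of the averaging matrix. Their proof treats each agent's errors separately, so it tolerates dependence. However, the guarantee never exceeds the capacity of the best agent. This is unavoidable for their algorithm: identical agents that start from one prior and always err together behave as a single agent.

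We show that this ceiling comes from the algorithm, and we find the true limit. First, we give a belief update whose growth rate depends only on the marginal error probabilities. Second, we construct dependent noise that matches it on the complete graph. For fixed $\epsilon$, the optimal rate there is
$$(1-2\epsilon)\ln N-2\epsilon\ln\ln N+O_\epsilon(1).$$
Third, we treat unequal agents on the complete graph, and equal agents on general graphs. As $\epsilon\uparrow1/2$, every connected network achieves a speed-up over one agent of about $(4/\pi^2)\ln^2N$, which is optimal for large $N$. Finally, we determine the one-way communication complexity of Greater-Than up to five bits. To our knowledge, these results are new.

Several of our tools are classical. The weights in Lemma 1 are the transition probabilities of interlacing sequences, as in Kerov [10]. Our update is a discrete form of the exponential integrability of conjugate functions [11, 12]. Srinivasan and Yehudayoff [13] used a Hilbert kernel, together with a Fourier representation due to Bennett [14], to find the discrepancy of Greater-Than. Both devices appear below.

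## 2. Problem Formulation

The agents are the nodes of a connected undirected graph $G$ of diameter $D$. At iteration $t+1$, agent $i$ chooses a query point $\hat X_{i,t}$. The true answer is $Z_{i,t}=1$ if $X^*>\hat X_{i,t}$ and $Z_{i,t}=-1$ otherwise. The agent observes $Y_{i,t+1}\in\{-1,1\}$ and then exchanges one message of any length with each neighbor.

Let $\mathcal F_t$ be generated by the target, the agents' random choices, and all responses up to iteration $t$. Fix known numbers $\epsilon_i\in(0,1/2)$ and put $\gamma_i=1-2\epsilon_i$. The noise is *admissible* if
$$\mathbb P(Y_{i,t+1}\ne Z_{i,t}\mid\mathcal F_t)\le\epsilon_i\qquad\text{for all }i,t. \tag{1}$$
The joint law of the responses is otherwise arbitrary and unknown. It may depend on the target, the queries and the past. We call the noise *exact* if (1) holds with equality, so that each agent separately sees a memoryless binary symmetric channel.

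A rate $R$ is *achievable* if there are strategies with $T$ iterations and final estimates $\hat X_i$ such that
$$\mathbb P\Big(\max_i|\hat X_i-X^*|>e^{-RT}\Big)\to0\qquad(T\to\infty),$$
uniformly over targets and admissible noise. The capacity $\mathcal C_G$ is the supremum of achievable rates. We write $\mathcal C$ for the capacity of the complete graph, so $\mathcal C_G\le\mathcal C$.

Rates are in nats, and $C(\epsilon)=\ln2+\epsilon\ln\epsilon+(1-\epsilon)\ln(1-\epsilon)$. Except in Theorem 2 and in (8), all $\epsilon_i$ equal $\epsilon$, and
$$\gamma=1-2\epsilon,\qquad H_N=\sum_{j=1}^N\frac1j,\qquad L=\gamma H_N .$$

The $N$ ordered query points cut $[0,1]$ into cells $0,\dots,N$, each containing its right endpoint. If the target is in cell $k$, the true answer to the $j$-th query is the sign of $h_{kj}=k-j+\frac12$. Let $(a)_k=a(a+1)\cdots(a+k-1)$ and
$$\pi_k=\frac{(1/2)_k\,(1/2)_{N-k}}{k!\,(N-k)!}.$$

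**Lemma 1.** *For every $\lambda\in[0,1)$ and every $y\in\{-1,1\}^N$,*
$$\sum_{k=0}^N\pi_k\prod_{j=1}^N\Big(1+\frac{\lambda y_j}{2h_{kj}}\Big)=1 .$$

*Proof.* The polynomial $U(z)=\prod_j(z-j+\frac12+\frac\lambda2y_j)$ is monic of degree $N$. Interpolating it at $0,\dots,N$ and comparing leading coefficients gives
$$\sum_{k=0}^N\frac{(-1)^{N-k}U(k)}{k!\,(N-k)!}=1.$$
The $j$-th root lies in $(j-1,j)$, so $(-1)^{N-k}U(k)=|U(k)|$. Finally, $\prod_j|h_{kj}|=(1/2)_k(1/2)_{N-k}$. ∎

Taking $\lambda=0$ shows that $\pi$ is a probability vector. For general $\lambda$, put $a_{kj}=\lambda/(2|h_{kj}|)$ and
$$r_k=\sum_{j=1}^N\Big[\tfrac12\ln(1-a_{kj}^2)+\gamma\operatorname{artanh}a_{kj}\Big],\qquad R_\lambda=\ln\sum_{k=0}^N\pi_ke^{r_k},\qquad m_k=\pi_ke^{r_k-R_\lambda}.$$

> **Algorithm 1** (complete graph).
>
> **Input:** $N,\epsilon,\lambda$. Initialize $p_0\equiv1$. Repeat for $t=0,1,\dots$
>
> **Stage 1.** Agent $j$ queries the quantile of $p_t$ of order $m_0+\dots+m_{j-1}$ and broadcasts its response $y_j$.
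>
> **Stage 2.** For $x$ in cell $k$, every agent sets $p_{t+1}(x)=p_t(x)g_k(y)$, where
> $$g_k(y)=e^{R_\lambda-r_k}\prod_{j=1}^N\Big(1+\frac{\lambda y_j}{2h_{kj}}\Big).$$

Cell $k$ has mass $m_k$ under $p_t$, and Lemma 1 says that $\sum_km_kg_k(y)=1$. Hence $p_{t+1}$ is a density, whatever the responses. For $N=1$ and $\lambda=\gamma$, this is the PBA and $R_\lambda=C(\epsilon)$.

Stage 2 is still an average of log-beliefs, as in [8]. The differences are that the agents query different quantiles, and that an agent's influence on a cell decays as the inverse of their distance.

## 3. Performance Analysis

In this section we bound the capacity from both sides. Define
$$\Psi(L)=\max_{0\le\lambda<1}\Big\{\lambda L+\ln\cos\frac{\pi\lambda}2\Big\}=\frac{2L}\pi\arctan\frac{2L}\pi-\frac12\ln\Big(1+\frac{4L^2}{\pi^2}\Big).$$
The maximizer satisfies $L=\frac\pi2\tan\frac{\pi\lambda}2$. We have $\Psi(L)\sim2L^2/\pi^2$ as $L\to0$, and $\Psi(L)\sim L$ as $L\to\infty$.

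**Theorem 1.** *Consider $N$ agents with common $\epsilon\in(0,1/2)$ on the complete graph.*

*(a) For all $N$ and $\epsilon$,*
$$\big|\,\mathcal C-L+2\epsilon\ln(1+L)\,\big|\le4 .$$

*(b) For all $N$ and $\epsilon$ we have $\mathcal C\ge\Psi(L)$. Moreover,*
$$\lim_{N\to\infty}\ \sup_{0<\epsilon<1/2}\frac{\mathcal C}{\Psi(L)}=1 .$$

*The upper bounds remain valid if the noise is required to be exact.*

*Proof.* Steps 1 and 2 give the lower bounds. Steps 3 to 5 give the upper bounds.

**Step 1: From belief growth to localization.** Suppose that all agents can compute, with bounded delay, densities $p_0\equiv1,p_1,\dots$ with the following properties. The function $\ln(p_{t+1}/p_t)$ is uniformly bounded and is constant on each cell of iteration $t+1$. Also, for some $R>0$,
$$\mathbb E\big[\ln p_{t+1}(X^*)-\ln p_t(X^*)\mid\mathcal F_t\big]\ge R. \tag{2}$$
We claim that $\mathcal C_G\ge R$.

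Fix $R'<R$. By Azuma's inequality, $p_T(X^*)\ge e^{R'T}$ with probability tending to one, uniformly over targets and noise. The query points cut $[0,1]$ into at most $NT+1$ intervals, and $p_T$ is constant on each. The interval containing $X^*$ has length at most $1/p_T(X^*)$.

Agent 1 now finds that interval by binary search over the endpoints. It repeats each query $\lceil\sqrt T\rceil$ times and takes the majority. By (1) and Azuma's inequality, the search fails with probability $O(\ln T)e^{-\gamma_1^2\sqrt T/2}$. The search and the broadcast of its result take $o(T)$ iterations. This proves the claim.

**Step 2: The growth rate.** Let the target be in cell $k$, and put $\Gamma_j=\mathbb E[Z_{j,t}Y_{j,t+1}\mid\mathcal F_t]$. By (1), $\Gamma_j\ge\gamma$. For $s=\pm1$ we have $\ln(1+sa)=\frac12\ln(1-a^2)+s\operatorname{artanh}a$. Therefore
$$\mathbb E[\ln g_k(Y)\mid\mathcal F_t]=R_\lambda+\sum_j(\Gamma_j-\gamma)\operatorname{artanh}a_{kj}\ \ge\ R_\lambda. \tag{3}$$
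Only the marginals enter this formula. By Step 1, $\mathcal C\ge R_\lambda$.

To estimate $R_\lambda$, write $r_k=\rho(k)+\rho(N-k)$, where
$$\rho(n)=\sum_{d=1}^n\Big[\frac12\ln\Big(1-\frac{\lambda^2}{(2d-1)^2}\Big)+\gamma\operatorname{artanh}\frac\lambda{2d-1}\Big].$$
Let $\sigma_n=\sum_{d=1}^n1/(2d-1)$. We claim that
$$\rho(n)\ge\tfrac12\ln\cos\tfrac{\pi\lambda}2+\gamma\lambda\sigma_n+\gamma(\operatorname{artanh}\lambda-\lambda). \tag{4}$$
For $n\ge1$, this follows from $\operatorname{artanh}a\ge a$ and Euler's product $\cos\frac{\pi\lambda}2=\prod_{d\ge1}(1-\lambda^2/(2d-1)^2)$. For $n=0$, the right side is at most
$$\tfrac12\ln(1-\lambda^2)+\operatorname{artanh}\lambda-\lambda=\ln(1+\lambda)-\lambda\le0.$$

Differentiating Vandermonde's identity
$$\sum_{k=0}^N\frac{(a)_k(a)_{N-k}}{k!\,(N-k)!}=\frac{(2a)_N}{N!}$$
at $a=1/2$ gives $\sum_k\pi_k(\sigma_k+\sigma_{N-k})=H_N$. Jensen's inequality and (4) now yield
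$$R_\lambda\ge\sum_k\pi_kr_k\ge\lambda L+\ln\cos\frac{\pi\lambda}2+2\gamma(\operatorname{artanh}\lambda-\lambda). \tag{5}$$
The last term is nonnegative, so $\mathcal C\ge\Psi(L)$.

Now take $\lambda=L/(1+L)$. Then $\lambda L\ge L-1$, $\cos\frac{\pi\lambda}2\ge1-\lambda=1/(1+L)$, and $2\operatorname{artanh}\lambda\ge\ln(1+L)$. Hence
$$\mathcal C\ge L-2\epsilon\ln(1+L)-3,\qquad \Psi(L)\ge L-\ln(1+L)-1. \tag{6}$$

**Step 3: The converse principle.** Take $X^*$ uniform on $[0,1]$. Suppose that, under some admissible noise, the responses of each iteration carry at most $c$ nats about $X^*$, given the past responses and the agents' random choices. An estimate within $e^{-RT}$ of $X^*$ with probability $1-o(1)$ satisfies, by the chain rule and Fano's inequality,
$$(1-o(1))(RT-\ln2)-\ln2\le cT. \tag{7}$$
Thus $\mathcal C\le c$.

As a first example, let $\gamma_1\ge\dots\ge\gamma_N$. At each iteration, draw $u$ uniformly from $[0,1]$. Agents with $\gamma_j>u$ receive the true answer, and the others receive independent fair coins. This noise is exact. Given $u$, the $n(u)$ true answers take at most $n(u)+1$ joint values. Since $\mathbb P(n(u)\ge j)=\gamma_j$,
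$$\mathcal C\le\mathbb E\ln(1+n(u))=\sum_{j=1}^N\gamma_j\ln\Big(1+\frac1j\Big). \tag{8}$$
For equal agents, this gives $\mathcal C\le\gamma\ln(N+1)\le L$.

For sharper bounds we use the following notion. A *channel* consists of laws $W_0,\dots,W_N,Q$ for a variable $V$, together with signs $Y_1,\dots,Y_N$ that are functions of $V$. It has *profile* $a(\cdot)$ and *cost* at most $c$ if
$$\mathbb E_{W_k}Y_j=a(h_{kj}),\qquad \mathrm{KL}(W_k\|Q)\le c\qquad\text{for all }k,j.$$
If we choose among channels at random and record the choice in $V$, then profiles and cost bounds average.

A channel with profile $\gamma\operatorname{sgn}$ defines exact noise. Sort the queries, breaking ties by index, and let $k$ be the number of them strictly below $X^*$. Draw $V\sim W_k$, and give $Y_j$ to the agent of rank $j$. The information gained is at most $\max_k\mathrm{KL}(W_k\|Q)$. So the cost of any such channel bounds $\mathcal C$ from above.

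**Step 4: The upper bound in (a).** The channel below reveals the target's position over a random range of scales, while hiding where that range ends.

Put $L'=\gamma\ln(2N)$, so that $|L-L'|\le1/2$. If $L'<1$, the bound follows from $\mathcal C\le L$. Assume $L'\ge1$. Let $\beta=(1-\gamma)/L'<1$, and let $\kappa>0$ solve $\kappa(1+\kappa)=\beta$. Draw a partition of the real line into blocks, a length $M$, and a symmetric variable $\xi$, as follows.

- With probability $\gamma$, there is a single block and $M=N$. The ratio $|\xi|/M$ has density $\beta(1-u)u^{\kappa-1}$ on $(0,1)$.
- With probability $1-\gamma$, the length $M$ is log-uniform on $[1/2,N]$, and the blocks form a uniformly shifted grid of mesh $M$. The ratio $|\xi|/M$ has density $\kappa u^{\kappa-1}$, independently of the grid. In this case $M$ has unconditional density $\gamma\beta/M$.

Whenever $|\xi|<1/2$, replace $\xi$ by a uniform variable on $(-1/2,1/2)$.

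Each block meeting $[0,N]$ receives a phase in $\mathbb R/4M\mathbb Z$. Under $Q$, the phases are independent and uniform. Under $W_k$ the same holds, except that the block containing $k$ has phase $k+\xi$. The variable $V$ records the case, $M$, the blocks and the phases. If $\phi$ is the phase of the block containing $j-\frac12$, set
$$Y_j=\operatorname{sgn}\sin\frac{\pi(\phi-j+\frac12)}{2M}.$$

We first compute the profile. If $k$ and $j-\frac12$ lie in different blocks, then $Y_j$ is a fair coin. Otherwise $Y_j=\operatorname{sgn}(h+\xi)$ with $h=h_{kj}$, whose mean is $\operatorname{sgn}(h)\,\mathbb P(|\xi|<|h|)$. In the grid case, the two points share a block with probability $(1-|h|/M)^+$. For $h\ge1/2$ and $v=h/N$, the substitution $u=h/M$ gives
$$a(h)=\gamma\beta\int_0^v(1-u)u^{\kappa-1}du+\gamma\beta\int_v^1(1-u)u^{\kappa-1}du=\gamma .$$
The profile is odd, so it equals $\gamma\operatorname{sgn}$.

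Next we bound the cost. The same substitution shows that, for $h\in[1/2,N]$,
$$\mathbb P(|\xi|<h\le M)=\gamma+\gamma\beta\int_v^1u^\kappa du\le\gamma+\gamma\beta. \tag{9}$$
Let $f$ be the density of $\xi$ given the case and $M$. Then $\mathrm{KL}(W_k\|Q)=\mathbb E\ln(4Mf(\xi))$. We have $f(\xi)\le\beta/(2|\xi|)$ for $|\xi|>1/2$, and $f\le1$ on $(-1/2,1/2)$. Hence the cost is at most
$$\ln2+\mathbb E\ln\frac M{\max(|\xi|,1/2)}+\mathbb P(|\xi|>\tfrac12)\ln\beta .$$
The middle term is the integral of the left side of (9) against $dh/h$ over $[1/2,N]$. It is therefore at most $(1+\beta)L'\le L'+1$.

By (9) with $h=1/2$, we have $\mathbb P(|\xi|>\frac12)\ge1-\gamma-\gamma\beta$. Since $\beta\le1/L'\le 1$ and $\beta\ln(1/\beta)\le1/e$, the last term is at most $-(1-\gamma)\ln L'+1/e$.

Finally, $L'\le L+\frac12$ and $1+L\le\frac52L'$. Together these give
$$\mathcal C\le L-2\epsilon\ln(1+L)+\ln2+1+\tfrac1e+\tfrac12+\ln\tfrac52\le L-2\epsilon\ln(1+L)+4 .$$

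**Step 5: The upper bound in (b).** Since $\mathcal C\le L$ and $\Psi(L)\sim L$ as $L\to\infty$, it suffices to treat $L\le L_0$ for each fixed $L_0$. Constants in this step may depend on $L_0$.

*Wave channels.* Fix a frequency $\omega>0$ and an even density $f$ with respect to the uniform probability on the circle. Under $Q$, the phase $\phi$ is uniform. Under $W_k$, it equals $\omega k+\Phi$, where $\Phi\sim f$. Set $Y_j=\operatorname{sgn}\sin(\phi-\omega(j-\frac12))$. The cost is $\int f\ln f$. By the Fourier series of the square wave, the profile is
$$\sum_{n\text{ odd}}c_n\sin(n\omega h),\qquad c_n=\frac4{\pi n}\,\mathbb E\cos n\Phi .$$

Say that a function $e$ on the half-integers $|h|<N$ has *size* at most $b$ if $e(h)=\int\sin(\omega h)\,\nu(d\omega)$ for a signed measure $\nu$ of total variation at most $b$.

If $b\le1/2$, such an $e$ is the profile of a channel of cost at most $2b^2$. To see this, let $b'\le b$ be the total variation of $\nu$; the case $b'=0$ is trivial. Draw $\omega$ from $|\nu|/b'$, and use $f=1\pm\frac{\pi b'}2\cos\phi$ with the sign of $\nu$ at $\omega$. Then $c_1=\pm b'$, the other coefficients vanish, and the cost is at most $\int(f-1)^2=\pi^2b'^2/8$.

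*The main channel.* Given $0<\mu\le2L_0$, choose $\lambda$ with $\mu=\frac\pi2\tan\frac{\pi\lambda}2$, and let
$$f(\phi)=\cos\frac{\pi\lambda}2\,\Big|\cot\frac\phi2\Big|^\lambda .$$
This is a density, because the mean of $|\cot(\phi/2)|^\lambda$ is $\sec\frac{\pi\lambda}2$. Differentiating that identity in $\lambda$ gives $\mathbb E\ln|\cot(\Phi/2)|=\mu$. Hence $\int f\ln f=\Psi(\mu)$.

Here $\lambda=O(\mu)$ and $\lambda\le\lambda_0<1$. Fix $p\in(1,2]$ with $p\lambda_0<1$. Then $\partial_\lambda f$ is bounded in $L^p$, so $\|f-1\|_p=O(\mu)$. The Hausdorff–Young and Hölder inequalities give
$$\sum_n|c_n|(1+\ln n)=O(\mu). \tag{10}$$
The series $\ln|\cot(\phi/2)|=2\sum_{n\text{ odd}}\cos(n\phi)/n$ converges in $L^q$ for every finite $q$. Integrating it against $f$ gives $\frac\pi2\sum_nc_n=\mu$.

Now draw $\omega$ log-uniformly from $[1/N,1]$. The resulting channel has cost $\Psi(\mu)$ and profile
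$$a(h)=\frac1{\ln N}\sum_nc_nJ_n(h),\qquad J_n(h)=\int_{n/N}^n\sin(\omega h)\frac{d\omega}\omega .$$
The difference $J_n-J_1$ has size at most $2\ln n$. We claim that $J_1-\frac\pi2\operatorname{sgn}$ has size $O(1)$. For half-integers $h$, the Dirichlet integral gives
$$\frac\pi2\operatorname{sgn}h=\int_0^\pi\frac{\sin\omega h}{2\sin(\omega/2)}\,d\omega .$$
The function $1/(2\sin(\omega/2))-1/\omega$ is bounded on $(0,\pi]$, and the range $[1,\pi]$ contributes size $O(1)$. What remains is
$$\int_0^{1/N}\sin(\omega h)\frac{d\omega}\omega=\operatorname{Si}(h/N).$$
On $[-1,1]$, the sine integral $\operatorname{Si}$ agrees with a fixed smooth, odd, compactly supported function. That function has an integrable Fourier transform, which proves the claim.

By (10), the error $e=\frac\mu{\ln N}\operatorname{sgn}-a$ has size at most $K\mu/\ln N$, for a constant $K$.

*Making the marginals exact.* Let $\delta=(\ln N)^{-1/2}$ and $\mu=\gamma\ln N/(1-\delta)$. For large $N$, we have $\mu\le2L_0$, and $\frac{1-\delta}\delta e$ has size at most $K\mu\delta\le1/2$. Use the main channel with probability $1-\delta$, and a channel with profile $\frac{1-\delta}\delta e$ with probability $\delta$. The mixture has profile exactly $\gamma\operatorname{sgn}$. Hence
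$$\mathcal C\le\Psi(\mu)+2K^2\delta^3\mu^2 .$$
The ratio $\mu/L$ tends to one uniformly in $\epsilon$. Also, $\Psi(x)/x^2$ extends to a positive continuous function on $[0,2L_0]$. Thus $\mathcal C\le(1+o(1))\Psi(L)$ uniformly for $L\le L_0$. ∎

Theorem 1 exhibits two regimes. When $L$ is large, the worst dependence is, to first order, a common outage of probability $2\epsilon$. When $L$ is small and $N$ is large, the speed-up over one agent is about $(4/\pi^2)\ln^2N$. In both regimes it is unbounded in $N$.

We next allow unequal agents.

**Theorem 2.** *Let $N\ge3$ and $\epsilon_1\le\dots\le\epsilon_N$, and put*
$$\Lambda=\sum_{j=1}^N(1-2\epsilon_j)\ln\Big(1+\frac1j\Big).$$
*On the complete graph,*
$$\Lambda-O\big(\sqrt{\ln N\ln\ln N}\big)\le\mathcal C\le\Lambda,$$
*with an absolute implied constant.*

*Proof.* The upper bound is (8). For the lower bound, fix an integer $B\ge2$ and let $n=\lfloor\log_B(N+1)\rfloor$.

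For $l=1,\dots,n$, level $l$ consists of agents $B^{l-1},\dots,B^l-1$. Split it into $B^{l-1}$ teams of $B-1$ agents, one team for each cell produced by the earlier levels. Each team runs one iteration of Algorithm 1 on $p_t$ conditioned on its cell, with $\gamma=\gamma_{B^l-1}$ and the best $\lambda$ for $\Psi$. All query points are functions of $p_t$, so all queries are made simultaneously.

Let $p_{t+1}$ be $p_t$ times the product of the $n$ update factors. The factor of level $l$ is constant on the cells of that level, and has $p_t$-average one on each cell of level $l-1$. Hence $p_{t+1}$ is a density.

We have $\ln B\le H_{B-1}\le1+\ln B$. By (3), (5) and (6), inequality (2) holds with
$$R=\sum_{l=1}^n\big[\gamma_{B^l-1}\ln B-\ln(2+\ln B)-1\big].$$
In the sum defining $\Lambda$, the indices $j<B$ contribute at most $\ln B$. The indices in $[B^l,B^{l+1})$ contribute at most $\gamma_{B^l-1}\ln B$. So
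$$\mathcal C\ge\Lambda-\ln B-n\big(1+\ln(2+\ln B)\big).$$
Take $B=\lceil\exp\sqrt{\ln N\ln\ln N}\,\rceil$. ∎

Up to the stated error, the $j$-th most reliable agent contributes $(1-2\epsilon_j)/j$. This harmonic sum takes the place of the weighted average of capacities in [8].

We now turn to general graphs, where responses travel one hop per iteration.

**Theorem 3.** *Let $G$ be a connected graph on $N\ge2$ agents with common $\epsilon$.*

*(a) We have $\mathcal C/D\le\mathcal C_G\le\mathcal C$. If $DL^2\le1$, then $\mathcal C_G\ge c\,\Psi(L)$ for an absolute constant $c>0$.*

*(b) For each fixed $G$,*
$$\frac{4H_N^2}{\pi^2}\le\liminf_{\epsilon\uparrow1/2}\frac{\mathcal C_G}{C(\epsilon)}\le\limsup_{\epsilon\uparrow1/2}\frac{\mathcal C_G}{C(\epsilon)}\le(1+\eta_N)\frac{4H_N^2}{\pi^2},$$
*where $\eta_N$ depends only on $N$ and tends to zero.*

*Proof.* (a) Flooding simulates one iteration on the complete graph in $D$ iterations. This gives the first claim.

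For the second, let $n$ be the least odd integer with $n\ge D$. Each agent repeats its query $n$ times and floods the majority answer, which takes at most $2n$ iterations. By (1), its number of errors is stochastically dominated by a binomial variable with parameters $n$ and $\epsilon$. So the majority satisfies (1) with $\gamma$ replaced by
$$\gamma'=n2^{1-n}\binom{n-1}{(n-1)/2}\int_0^\gamma(1-s^2)^{(n-1)/2}ds .$$
Since $n\gamma^2\le nL^2\le2$, we have $\gamma'\ge c'\gamma\sqrt n$ for an absolute $c'>0$. Therefore $\mathcal C_G\ge\Psi(c'\sqrt nL)/(2n)$. The claim follows because $\Psi(x)$ is comparable to $x^2$ on bounded intervals.

(b) We have $C(\epsilon)\sim\gamma^2/2$ as $\gamma\to0$, so the upper bound follows from Theorem 1(b).

For the lower bound, take $\lambda=4L/\pi^2$. Implied constants below depend on $G$. At iteration $t+1$, all agents know $p_{t+1-D}$, where $p_s\equiv1$ for $s\le0$. They query the prescribed quantiles of this delayed belief. Once the responses arrive, they set $p_{t+1}=p_tg_k(Y)/\zeta_t$ on cell $k$, where $\zeta_t$ is the normalizer.

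Since $r_k$ and $R_\lambda$ are $O(\gamma^2)$,
$$g_k(y)=1+\lambda\sum_j\frac{y_j}{2h_{kj}}+O(\gamma^2).$$
It follows that $p_t/p_{t+1-D}=1+O(\gamma)$ uniformly. So cell $k$ has $p_t$-mass $m_k+\delta_k$, where the $\delta_k=O(\gamma)$ are $\mathcal F_t$-measurable and sum to zero. By Lemma 1,
$$\ln\zeta_t\le\zeta_t-1=\sum_k\delta_k(g_k(Y)-1).$$
Since $|\mathbb E[Y_{j,t+1}\mid\mathcal F_t]|=\Gamma_j$,
$$\mathbb E[\ln\zeta_t\mid\mathcal F_t]\le O(\gamma^2)\sum_j(\Gamma_j-\gamma)+O(\gamma^3).$$

On the other hand, (3) shows that the conditional mean of $\ln g_k(Y)$ in the target's cell is at least $R_\lambda+\frac\lambda{2N}\sum_j(\Gamma_j-\gamma)$. For small $\gamma$, the coefficient $\lambda/(2N)$ exceeds the $O(\gamma^2)$ coefficient above. Hence (2) holds with $R=R_\lambda-O(\gamma^3)$. By (5), this is at least $2L^2/\pi^2-O(\gamma^3)$. ∎

## 4. Application to Greater-Than

A vector of responses is a message about the target from which any one of $N$ comparisons can be guessed. This suggests a link with one-way communication.

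Alice holds $x$ and Bob holds $y$, both in $\{0,\dots,2^n-1\}$, and they share random coins. Alice sends one message of $c$ bits. Bob must decide whether $x>y$, with error probability at most $\epsilon$ on every input. Let $\mathsf R_\epsilon(n)$ be the least possible $c$.

For fixed $\epsilon$, this is known to be $\Theta(n)$ [15]. The usual reduction from augmented indexing (see [16, Appendix C]) gives the leading constant $C(\epsilon)/\ln2$ in the lower bound. At $\epsilon=1/3$ that constant is about $0.082$, while the true constant is $1/3$.

**Theorem 4.** *For all $n\ge1$ and $0<\epsilon<1/2$,*
$$|\mathsf R_\epsilon(n)-(1-2\epsilon)n|\le5 .$$

*Proof.* For the lower bound, we use the Stein–Weiss formula [12] in place of Lemma 1. It states that if $E\subset\mathbb R$ has finite measure and $T_E(z)=\mathrm{p.v.}\int_E\frac{du}{z-u}$, then
$$|\{z:|T_E(z)|>s\}|=\frac{2|E|}{\sinh s}\qquad(s>0).$$

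Let $M=2^n$ and fix the coins. For a message $w$, let $E_w$ be the union of the intervals $[y,y+1)$ on which Bob answers "$x>y$". Let $z$ be uniform on $[0,M)$, and put $A=2^{c+1}$. A union bound over the messages gives
$$\mathbb E\max_w|T_{E_w}(z)|\le\int_0^\infty\min\Big(1,\frac A{\sinh s}\Big)ds\le\operatorname{arsinh}A+1\le c\ln2+\ln5+1. \tag{11}$$

Now let $w$ be Alice's message on input $\lfloor z\rfloor$, and average over the coins. Write $P(x,y)$ for the probability that Bob answers "$x>y$". Then
$$\mathbb E\,T_{E_w}(z)=\frac1M\sum_{x,y}P(x,y)\,\theta(x-y),\qquad\theta(d)=\int_0^1\mathrm{p.v.}\!\int_0^1\frac{du\,dv}{d+v-u}.$$
The function $\theta$ is odd, and $\theta(d)\ge1/d$ for $d\ge1$ by Jensen's inequality. For $x>y$, we have $P(x,y)-P(y,x)\ge\gamma$. So the expectation is at least
$$\frac\gamma M\sum_{d=1}^{M}\frac{M-d}d=\gamma(H_M-1)\ge\gamma n\ln2-\frac12 .$$
Comparing with (11) gives $c\ge\gamma n-5$.

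For the upper bound, compare the distinct $(n+1)$-digit numbers $2x$ and $2y+1$. The coins choose a uniformly random cyclic interval of $b=\lceil\gamma(n+1)\rceil$ digit positions. It consists of a main segment of $b'\ge1$ consecutive positions and, if it wraps around, a segment of leading positions.

Alice sends her digits in the leading segment. She also sends the value of her main segment plus a mask, modulo $2^{b'+1}$. The mask is a public uniformly random function of all her digits before the main segment. She uses $b+1\le\gamma n+3$ bits.

If the leading segments differ, Bob answers accordingly. Otherwise he subtracts his own mask and the value of his own main segment. He answers "$x>y$" if the residue lies in $(0,2^{b'})$, and gives the opposite answer if it lies in $(2^{b'},2^{b'+1})$. On the two remaining residues he tosses a coin.

If the first differing digit is in the chosen interval, Bob is correct. If it is not, the residue is either zero or uniform, and he is correct with probability $1/2$. The first case has probability at least $\gamma$. So the error probability is at most $(1-\gamma)/2=\epsilon$. ∎

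## 5. Numerical Examples

The table evaluates the guaranteed rates, in nats per iteration, on the complete graph with $\epsilon=0.4$. This is the error probability of the unreliable agents in [8]. The entries come from the formulas, rounded down, and not from simulation. The second row is the construction of Theorem 2 with $B=2$ and $\lambda=\gamma$, which runs the PBA down a binary tree of queries.

| Method | Guarantee | $N=20$ | $N=1000$ |
|---|---|---|---|
| Median queries with averaging [8] | $C(\epsilon)$ | 0.020 | 0.020 |
| Binary tree of queries | $\lfloor\log_2(N+1)\rfloor\,C(\epsilon)$ | 0.080 | 0.181 |
| Algorithm 1 | $\Psi(L)$ | 0.101 | 0.402 |

## 6. Conclusion

Collaboration in bisection search retains an unbounded benefit under the worst dependence among the agents' errors. For equal agents on the complete graph, we determined the optimal rate up to an additive constant, and up to a factor $1+o(1)$ at all noise levels as $N\to\infty$. We did not determine the exact capacity for finite $N$. For general graphs outside the weak-signal regime, our bounds differ by a factor of up to the diameter. Closing these gaps, and finding the optimal mean squared error exponent in this model, are left for future work.
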